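# Uniqueness and Number of Continuous Solution Functions of Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the constraint LCP$(q,M)$ of a differential linear complementarity system has several solutions, time-stepping methods select one that depends continuously on $q$. We ask how many such selections exist on the whole interior of the LCP range of $M$. We prove that an irreducible matrix has at most two. It has two only if the LCP has exactly two solutions for almost every $q$ in the range. For an arbitrary real square matrix the number is zero or a power of two. The proofs rest on a converse, for irreducible matrices, to the invariance of the LCP degree. For Z-matrices we determine the number exactly. In particular, for an irreducible symmetric Z-matrix of order $n$, the least-element solution is the only continuous selection unless $M$ has one negative and $n-1$ positive eigenvalues, in which case there is exactly one more. For general rational Z-matrices, deciding whether it is the only one is NP-complete.

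**Keywords:** differential linear complementarity system, solution function, least-element solution, irreducible matrix, Z-matrix, complementary cone.

**AMS Subject Classifications:** 90C31, 90C33

## 1 Introduction

For $M\in R^{n\times n}$ and $q\in R^n$, let $\mathrm{SOL}(q,M)$ be the set of solutions of the linear complementarity problem (LCP) $0\le y\perp q+My\ge0$. A differential linear complementarity system (DLCS) couples this problem to an ordinary differential equation:

$$\dot x(t)=Ax(t)+By(t)+f(t),\quad y(t)\in \mathrm{SOL}(Nx(t)+g(t),M),\quad x(0)=x_0,\quad t\in[0,T]. \tag{1.1}$$

Here $A,B,N$ are matrices of matching sizes, and $f,g$ are Lipschitz continuous.

If $M$ is a P-matrix, the LCP has exactly one solution for every $q$ [4, 14]. Otherwise a numerical method may have to choose among several. Han, Tiwari, Camlibel and Pang [6] take least-norm solutions. Chen and Xiang [3] take a continuous function $y(q)\in\mathrm{SOL}(q,M)$ and build a generalized Newton method on it. They assume that such a function exists when $M$ is nondegenerate, and use the least-element solution when $M$ is a Z-matrix. In both cases they obtain the Lipschitz constant

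$$\mathcal L=\max\{\|M_{J,J}^{-1}\| : M_{J,J}\text{ is nonsingular}\}.$$

They close by arguing, from an example, that choosing the least element is necessary for a continuously differentiable trajectory.

This raises the question of how much freedom the choice has. Let $R_{LCP}(M)=\{q:\mathrm{SOL}(q,M)\neq\emptyset\}$, and let $\Omega=\Omega(M)$ be its interior. We study

$$\nu(M)=\text{the number of continuous } y:\Omega\to R^n \text{ with } y(q)\in \mathrm{SOL}(q,M)\text{ for all }q\in\Omega .$$

The closest earlier work concerns matrices for which the entire solution set is well behaved. Stone [15] studied matrices with the same number of solutions for all $q\in\Omega$. A matrix is called Lipschitzian if the set-valued map $\mathrm{SOL}(\cdot,M)$ is Lipschitz continuous on its domain. Such matrices are nondegenerate and belong to Stone's class [16], and they are P-matrices if their range is $R^n$ [10]. Those with a convex range have been characterized and decomposed by principal pivoting [11, 12]. Two particular classes with two solutions for $q>0$ are known: negative matrices with negative principal minors [7], and Z-matrices with positive proper principal minors and negative determinant [9].

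These results do not determine $\nu(M)$ in general, since a continuous solution function can coexist with many branches that appear and disappear as $q$ varies. Our general theorems assume neither nondegeneracy, nor convexity of the range, nor anything about the size of the solution sets.

In Section 2, we identify continuous solution functions with sheets of a piecewise linear map and show that each is locally Lipschitz with constant $\mathcal L$.

In Section 3, we consider weighted counts of solutions. For a nondegenerate matrix, counting a solution with support $J$ with weight $\operatorname{sgn}\det M_{J,J}$ gives the same total for almost every $q$, namely the degree [4, Chapter 6]. We prove that for an irreducible matrix, only multiples of these weights can give a constant total. It follows that $\nu(M)\le2$ for irreducible $M$, and that $\nu(M)$ is zero or a power of two for every $M$.

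In Section 4, we compute $\nu(M)$ for all Z-matrices. This tells exactly when the least element is the only continuous solution function. In the example of [3], it turns out that there is a second one.

We write $[n]=\{1,\dots,n\}$ and $J^c=[n]\setminus J$, and use $J\triangle K$ for the symmetric difference. The norm is the maximum norm, $e_j$ is the $j$th unit vector, and $e$ is the vector of ones. A Z-matrix has nonpositive off-diagonal entries. An M-matrix is a nonsingular Z-matrix whose inverse is nonnegative. The empty matrix has determinant 1 and counts as an M-matrix.

The digraph of $M$ has an arc $j\to i$ whenever $M_{ij}\ne0$, loops included. The principal submatrices on its strongly connected components are the *blocks* of $M$. We call $M$ *irreducible* if it has one block, so every $1\times1$ matrix is irreducible.

## 2 Solution functions and sheets

Let $s^+=\max(s,0)$ and $s^-=\max(-s,0)$, and define

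$$\Phi(s)=s^--Ms^+ .$$

The formulas $s=y-(q+My)$ and $y=s^+$ give a bijection between $\mathrm{SOL}(q,M)$ and $\Phi^{-1}(q)$.

For $J\subseteq[n]$, let $O_J=\{s: s_J>0,\ s_{J^c}<0\}$. Let $G_J$ be the matrix whose $j$th column is $-M_{\cdot,j}$ for $j\in J$ and $e_j$ otherwise. On the closure of $O_J$ we have $\Phi(s)=G_J|s|$, with image the complementary cone $C_J=G_JR^n_+$. Moreover,

$$\det G_J=(-1)^{|J|}\det M_{J,J}. \tag{2.1}$$

Let $\mathcal B=\{J:\det M_{J,J}\ne0\}$, and let $\chi_J$ be the indicator function of $C_J$.

We call $q$ *generic* if it lies in no $C_J$ with $J\notin\mathcal B$ and on the boundary of no $C_J$ with $J\in\mathcal B$. The nongeneric points lie in finitely many hyperplanes through the origin. For generic $q$, the set $\Phi^{-1}(q)$ consists of one point of $O_J$ for each $J\in\mathcal B$ with $q\in C_J$. Each connected component of $\Omega$ contains a generic point, and hence the interior of some $C_J$ with $J\in\mathcal B$. Thus $\Omega$ has finitely many components.

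Let $W$ be the set of points near which $\Phi$ is injective. We use the following form of Robinson's strong regularity criterion [13]:

$$s\in W\iff \text{the minors }\det M_{J,J}\text{ with } s\in\overline{O_J}\text{ are all positive or all negative}. \tag{2.2}$$

To see this, put $\alpha=\{i:s_i>0\}$ and $\beta=\{i:s_i=0\}$. Both sides of (2.2) require $M_{\alpha,\alpha}$ to be nonsingular. Eliminating the coordinates outside $\beta$ leaves the map $\Phi$ of the Schur complement $M_{\beta,\beta}-M_{\beta,\alpha}M_{\alpha,\alpha}^{-1}M_{\alpha,\beta}$, near the origin. This positively homogeneous map is injective exactly when the Schur complement is a P-matrix [4, 14]. The principal minors of the Schur complement are $\det M_{J,J}/\det M_{\alpha,\alpha}$ for $\alpha\subseteq J\subseteq\alpha\cup\beta$.

The set $W$ and its connected components are open cones, that is, open sets invariant under positive scaling. By invariance of domain, $\Phi$ is an open map on $W$, so $\Phi(W)\subseteq\Omega$. An orthant $O_J$ lies in $W$ if $J\in\mathcal B$ and misses $W$ otherwise. Hence the families

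$$\Delta(S)=\{J:O_J\subseteq S\},\qquad S\text{ a component of }W,$$

are nonempty and partition $\mathcal B$.

**Definition 2.1** A component $S$ of $W$ on which $\Phi$ is injective is called a *sheet over* $\Phi(S)$.

If $S$ is a sheet over $U$, then for generic $q$,

$$\sum_{J\in\Delta(S)}\chi_J(q)=\begin{cases}1,&q\in U\\0,&q\notin U.\end{cases} \tag{2.3}$$

**Lemma 2.1** *Let $U$ be a component of $\Omega$.*

(i) *The formula $y(q)=((\Phi|_S)^{-1}(q))^+$ gives a bijection between the sheets $S$ over $U$ and the continuous solution functions on $U$.*

(ii) *Every sheet over $U$ is open and closed in $\Phi^{-1}(U)$.*

(iii) *Every continuous solution function on $U$ is Lipschitz with constant $\mathcal L$ on each convex subset of $U$.*

**Proof:** On a sheet, $\Phi$ is open and injective, so its inverse is continuous. Conversely, let $y$ be a continuous solution function on $U$, and put $s(q)=y(q)-q-My(q)$. Since $\Phi(s(q))=q$, the map $s(\cdot)$ is injective. By invariance of domain, the connected set $S=s(U)$ is open. As $\Phi$ is injective on $S$, we have $S\subseteq W$. Furthermore,

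$$S=\{z\in\Phi^{-1}(U): s(\Phi(z))=z\}$$

is closed in $\Phi^{-1}(U)$. The component of $W$ containing $S$ is mapped into a connected subset of $\Omega$, so it lies in $\Phi^{-1}(U)$. It therefore equals $S$. This proves (i) and (ii).

By (2.2), the support $J$ of $y(q)$ belongs to $\mathcal B$, and $y_J(q)=-M_{J,J}^{-1}q_J$. Thus at each point $y$ agrees with one of finitely many linear maps of norm at most $\mathcal L$. By continuity, any such map that agrees with $y$ at a point $p$ sufficiently close to $q$ also agrees with it at $q$. Hence $\|y(p)-y(q)\|\le\mathcal L\|p-q\|$ for $p$ near $q$. Applying this along segments gives (iii). ■

Consequently, every function counted by $\nu(M)$ turns (1.1) into a differential equation with a locally Lipschitz right-hand side, whether or not $M$ is nondegenerate. If $R_{LCP}(M)$ is convex, each such function extends uniquely to a Lipschitz solution function on $R_{LCP}(M)$.

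## 3 Number of continuous solution functions

By (2.3), two sheets over the same set give a linear relation among the functions $\chi_J$. We show that irreducibility allows at most one such relation, up to a scalar.

### 3.1 Irreducible matrix

**Theorem 3.1** *Suppose that $M$ is irreducible. Let $c_J$, $J\in\mathcal B$, be real numbers such that $\sum_{J\in\mathcal B}c_J\chi_J(q)$ has the same value for all generic $q$. Then*

$$c_K=c_\emptyset\operatorname{sgn}\det M_{K,K}\qquad\text{for all }K\in\mathcal B. \tag{3.1}$$

The proof uses an alternating sum over $2^n$ points near a flag of subspaces, as in the flag cochains of Varchenko and Gelfand [17]. We choose the flag so that only two cones contribute.

**Proof:** We use induction on $|K|$, simultaneously for all irreducible matrices. The case $K=\emptyset$ is trivial. Let $K\in\mathcal B$ be nonempty.

*Step 1: numbering the indices.* Since $\det M_{K,K}\ne0$, the digraph has a cycle inside $K$, possibly a loop. Let $\Gamma$ be the vertex set of a shortest such cycle, and let $\ell=|\Gamma|$. Any further arc inside $\Gamma$ would give a shorter cycle, so there is none.

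By irreducibility, every index has a directed path to $\Gamma$. Renumber the indices in nondecreasing order of the length of a shortest such path. Then $\Gamma=\{1,\dots,\ell\}$. Put

$$\phi(j)=\min\{i:M_{ij}\ne0\}.$$

The map $\phi$ permutes $\Gamma$ cyclically, and $\phi(j)<j$ for $j>\ell$. Therefore

$$\phi(J)=J\iff J=\emptyset\ \text{ or }\ J=\Gamma. \tag{3.2}$$

We also have

$$\det M_{\Gamma,\Gamma}=(-1)^{\ell-1}\prod_{j\in\Gamma}M_{\phi(j),j}\neq0. \tag{3.3}$$

*Step 2: an alternating sum.* For $\sigma\in\{-1,1\}^n$ and $\epsilon>0$, let

$$q^\sigma=(\sigma_1\epsilon^n,\sigma_2\epsilon^{n-1},\dots,\sigma_n\epsilon)^T.$$

If $a_k$ is the last nonzero entry of a vector $a$, then $a^Tq^\sigma$ has the sign of $\sigma_ka_k$ for small $\epsilon$. Fix $\epsilon$ so small that all $q^\sigma$ are generic and this sign rule holds for all rows of all $G_J^{-1}$, $J\in\mathcal B$. Define

$$r_J=\sum_\sigma\sigma_1\cdots\sigma_n\,\chi_J(q^\sigma).$$

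The alternating sum of a constant vanishes, so the hypothesis gives

$$\sum_{J\in\mathcal B}c_Jr_J=0. \tag{3.4}$$

Fix $J\in\mathcal B$, and let $k(j)$ be the position of the last nonzero entry in row $j$ of $G_J^{-1}$. Then $q^\sigma\in C_J$ if and only if

$$\sigma_{k(j)}=\operatorname{sgn}(G_J^{-1})_{j,k(j)}\qquad\text{for all }j.$$

If $k$ is not a permutation, some $\sigma_i$ does not occur in these conditions, and $r_J=0$.

If $k$ is a permutation, exactly one $\sigma$ satisfies the conditions. This case occurs exactly when a row permutation makes $G_J^{-1}$ lower triangular. Equivalently, a column permutation makes $G_J$ lower triangular, which means that the first nonzero entries of the columns of $G_J$ lie in distinct rows. Inverting a triangular matrix preserves the signs of its diagonal entries. Hence $r_J$ is then the sign of the product of these first nonzero entries.

*Step 3: the two contributing cones.* The first nonzero entry in column $j$ of $G_J$ is $1$, in row $j$, if $j\notin J$. It is $-M_{\phi(j),j}$, in row $\phi(j)$, if $j\in J$. These rows are distinct exactly when $\phi(J)=J$. By (3.2) and (3.3), the only nonzero numbers $r_J$ are

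$$r_\emptyset=1,\qquad r_\Gamma=\operatorname{sgn}\prod_{j\in\Gamma}(-M_{\phi(j),j})=-\operatorname{sgn}\det M_{\Gamma,\Gamma}.$$

Now (3.4) yields

$$c_\Gamma=c_\emptyset\operatorname{sgn}\det M_{\Gamma,\Gamma}. \tag{3.5}$$

*Step 4: pivoting on $\Gamma$.* Let $\bar M=-G_\Gamma^{-1}G_{\Gamma^c}$ be the principal pivot transform, and mark its objects with bars. The linear map $G_\Gamma^{-1}$ sends each pair $\{e_j,-M_{\cdot,j}\}$ to $\{e_j,-\bar M_{\cdot,j}\}$, and $G_\Gamma^{-1}G_J=\bar G_{J\triangle\Gamma}$. It therefore maps $C_J$ to $\bar C_{J\triangle\Gamma}$ and preserves genericity. By (2.1),

$$\det\bar M_{J\triangle\Gamma,J\triangle\Gamma}=\det M_{J,J}/\det M_{\Gamma,\Gamma}.$$

The matrix $M$ is reducible exactly when, for some nonempty proper subset $\alpha$ of $[n]$, the pairs with $j\in\alpha$ span a space of dimension $|\alpha|$. Hence $\bar M$ is irreducible. The numbers $\bar c_J=c_{J\triangle\Gamma}$ satisfy the hypothesis for $\bar M$. Applying the induction hypothesis to $K\triangle\Gamma=K\setminus\Gamma$, we obtain

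$$c_K=c_\Gamma\operatorname{sgn}\bigl(\det M_{K,K}/\det M_{\Gamma,\Gamma}\bigr).$$

Together with (3.5), this is (3.1). ■

**Corollary 3.1** *Suppose that $M$ is irreducible and that $S\ne S'$ are sheets over the same set. Then, in some order,*

$$\Delta(S)=\{J:\det M_{J,J}>0\},\qquad\Delta(S')=\{J:\det M_{J,J}<0\}.$$

*In particular, $W$ has no other component.*

**Proof:** Put $c_J=1$ on $\Delta(S)$, $c_J=-1$ on $\Delta(S')$, and $c_J=0$ elsewhere. By (2.3), $\sum c_J\chi_J$ vanishes at generic points. Since $c\neq0$, formula (3.1) holds with $c_\emptyset=\pm1$. ■

**Theorem 3.2** *If $M$ is irreducible, then $\nu(M)\le2$. If equality holds, then $\Omega$ is connected and LCP$(q,M)$ has exactly two solutions for every generic $q\in R_{LCP}(M)$.*

**Proof:** Two different continuous solution functions differ on some component $U$ of $\Omega$. By Lemma 2.1, they give two sheets over $U$. By Corollary 3.1, these sheets contain all $O_J$ with $J\in\mathcal B$. Thus $U$ contains the interior of every such $C_J$, and so $U=\Omega$. There is no third sheet, and (2.3) gives the number of solutions. ■

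For an irreducible matrix, therefore, a single generic $q$ with one solution, or with more than two, shows that a continuous solution function on $\Omega$ is unique if it exists.

### 3.2 Reducible matrix

**Theorem 3.3** *For every $M\in R^{n\times n}$, either $\nu(M)=0$ or $\nu(M)=2^k$ for an integer $k\ge0$. If $\Omega$ is connected, then $k$ is at most the number of blocks of $M$.*

**Proof:** By Lemma 2.1, $\nu(M)$ is the product of the numbers of sheets over the components of $\Omega$. It suffices to prove the following claim: if $M$ has $b$ blocks and $U$ is the image of a sheet, then the number of sheets over $U$ is $2^k$ with $k\le b$.

For $b=1$ this is Corollary 3.1. For $b>1$, renumber the indices so that

$$M=\begin{pmatrix}M_1&E\\0&M_2\end{pmatrix},\qquad M_2\text{ irreducible}. \tag{3.6}$$

Using subscripts for the two parts, we have

$$\Phi(s_1,s_2)=(\Phi_1(s_1)-Es_2^+,\ \Phi_2(s_2)).$$

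The principal minors of $M$ are the products of those of $M_1$ and $M_2$. Hence $W=W_1\times W_2$ by (2.2), and the components of $W$ are the products $S_1\times S_2$ of components. Put $U_i=\Phi_i(S_i)$.

We first show that $S_1\times S_2$ is a sheet if and only if both factors are sheets. Sufficiency is clear. Suppose that $\Phi$ is injective on the product. Then $\Phi_1$ is injective on $S_1$. Let $s_2,s_2'\in S_2$ have the same image under $\Phi_2$. Any two translates of the nonempty open cone $U_1$ intersect, so $\Phi(s_1,s_2)=\Phi(s_1',s_2')$ for some $s_1,s_1'\in S_1$. Hence $s_2=s_2'$.

Now fix a sheet $S_1\times S_2$ over $U$, and let $y_2$ be the solution function on $U_2$ given by $S_2$. Then

$$U=\{(q_1,q_2): q_2\in U_2,\ q_1\in U_1-Ey_2(q_2)\}.$$

Let $S_1'\times S_2'$ be any sheet over $U$, with corresponding $U_1',U_2',y_2'$. Projecting onto $q_2$ gives $U_2'=U_2$. Comparing the fibers over one point gives $U_1'=U_1+d$ for some vector $d$. Both sets are cones, so

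$$U_1+2d=2U_1'=U_1'=U_1+d.$$

Subtracting $d$ gives $U_1'=U_1$.

Thus the sheets over $U$ are exactly the products $S_1'\times S_2'$ in which $S_1'$ is any sheet over $U_1$, and $S_2'$ is a sheet over $U_2$ such that

$$U_1+E\,(y_2(q_2)-y_2'(q_2))=U_1\qquad\text{for all }q_2\in U_2. \tag{3.7}$$

Condition (3.7) does not involve $S_1'$, and it holds for $S_2'=S_2$. By Corollary 3.1, there are one or two choices of $S_2'$. Induction applied to $M_1$ proves the claim. ■

Every $k\le n$ occurs, as is seen from a diagonal matrix with $k$ diagonal entries $-1$ and the others $1$.

## 4 Least-element solution and Z-matrix DLCS

In this section $M$ is a Z-matrix. Then $R_{LCP}(M)$ is the convex cone generated by the columns of $I$ and $-M$. For $q$ in this cone, the feasible set $\{y\ge0:q+My\ge0\}$ has a least element, which solves the LCP [4] and is Lipschitz continuous in $q$ [3, 8]. Hence $\nu(M)\ge1$. We denote the sheet of the least-element solution by $S_0$. It is the component of $W$ containing $O_\emptyset$.

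We use the Perron–Frobenius theorem in the following form [2]. A Z-matrix $Y$ has a smallest real eigenvalue $\tau(Y)$, with nonnegative left and right eigenvectors. It is an M-matrix if and only if $\tau(Y)>0$. If $Y$ is irreducible, this eigenvalue is simple and the eigenvectors are positive.

The sign pattern of $M$ also gives, for every $\lambda\ge0$,

$$j\to i,\quad\lambda_i>0,\quad\lambda_j=0\quad\Longrightarrow\quad(\lambda^TM)_j<0. \tag{4.1}$$

**Definition 4.1** A Z-matrix is *critical* if it has a nonzero nonnegative left null vector. An irreducible Z-matrix $M$ is a *fold matrix* if $\det M<0$ and every principal submatrix is an M-matrix, is critical, or has negative determinant.

Let $X=\Phi^{-1}(\Omega)\setminus S_0$. Its points represent the solutions other than the least element, for $q\in\Omega$. By Lemma 2.1(ii), $X$ is open, and it is closed in $\Phi^{-1}(\Omega)$.

**Lemma 4.1** (i) *If $M_{J,J}$ is an M-matrix or is critical, then $O_J\cap X=\emptyset$. Otherwise $O_J\subseteq X$.*

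(ii) *If $M$ is irreducible and $X\ne\emptyset$, then $X$ is connected and contains $O_{[n]}$.*

**Proof:** A point of $R_{LCP}(M)$ is a boundary point exactly when it is orthogonal to some nonzero $\lambda\ge0$ with $\lambda^TM\le0$. Hence $\Phi(s)\notin\Omega$ if and only if there is such a $\lambda$ with

$$\lambda_i=0\ \text{ whenever }s_i<0,\qquad(\lambda^TM)_j=0\ \text{ whenever }s_j>0. \tag{4.2}$$

(i) Let $s\in O_J$ and $q=\Phi(s)$. If $\lambda\ge0$ is supported in $J$, then $(\lambda^TM)_{J^c}\le0$ automatically. By (4.2), $q\notin\Omega$ if and only if $M_{J,J}$ is critical.

Every feasible $v$ satisfies $M_{J,J}v_J\ge-q_J=M_{J,J}s_J$. If $M_{J,J}$ is an M-matrix, it follows that $v\ge s^+$, so $s\in S_0$. If it is not, there is a nonzero $v\ge0$ supported in $J$ with $Mv\le0$. Then $s^+-\epsilon v$ is feasible for small $\epsilon>0$, so $s\notin S_0$.

(ii) Each component of the open set $X$ contains an orthant $O_J$. It suffices to show that if $J\ne[n]$, the same component contains $O_{J\cup\{i\}}$ for some $i\notin J$.

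By (i), $\tau=\tau(M_{J,J})<0$. Let $v\ge0$ be a right eigenvector of $M_{J,J}$ for $\tau$. By irreducibility, there is a path

$$j_0\to\cdots\to j_r\to i,\qquad v_{j_0}>0,\quad j_0,\dots,j_r\in J,\quad i\notin J.$$

Take $s$ with $s_J>0$, $s_i=0$ and all other entries negative. Suppose that $\Phi(s)\notin\Omega$, and let $\lambda$ satisfy (4.2). Since $M_{J,J}$ is not critical, $\lambda_i>0$. Since $(\lambda^TM)_J=0$, applying (4.1) backwards along the path gives $\lambda_{j_0}>0$. But then

$$0=(\lambda^TM)_J\,v=\tau\lambda_J^Tv+\lambda_iM_{i,J}\,v<0,$$

a contradiction.

Thus $s\in\Phi^{-1}(\Omega)$, and $s\in X$ because $s$ is a limit of points of $O_J$. A ball around $s$ lies in $X$ and meets both $O_J$ and $O_{J\cup\{i\}}$. By (i), both orthants lie in the same component of $X$. ■

**Theorem 4.1** *Let $M$ be an irreducible Z-matrix. If $M$ is a fold matrix, then $\nu(M)=2$ and LCP$(q,M)$ has exactly two solutions for every $q\in\Omega$. Otherwise the least-element solution is the only continuous solution function on $\Omega$.*

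**Proof:** Suppose that there is a sheet $S\neq S_0$ over $\Omega$. It is open and closed in $X$, so $S=X$ by Lemma 4.1(ii). Since $\emptyset\in\Delta(S_0)$, Corollary 3.1 gives $\det M_{J,J}<0$ whenever $O_J\subseteq X$. By Lemma 4.1, $M$ is a fold matrix.

Conversely, let $M$ be a fold matrix. Then $O_{[n]}\subseteq X$. If $s\in X\cap\overline{O_J}$, the orthant $O_J$ meets $X$, and so $\det M_{J,J}<0$. By (2.2), $\Phi:X\to\Omega$ is a local homeomorphism. It is proper, because $X$ is closed in $\Phi^{-1}(\Omega)$ and

$$\|s\|\le\max_{J\in\mathcal B}\|G_J^{-1}\|\,\|\Phi(s)\|\qquad\text{for }s\in X.$$

Hence it is a covering map. Since $\Omega$ is convex and $X$ is connected, it is a homeomorphism. Thus $X$ is a second sheet, and $\Phi^{-1}(\Omega)=S_0\cup X$. ■

**Corollary 4.1** *Let $M\in R^{n\times n}$ be an irreducible symmetric Z-matrix. Then $\nu(M)=2$ if $M$ has one negative and $n-1$ positive eigenvalues, and $\nu(M)=1$ otherwise.*

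**Proof:** Suppose that the eigenvalues have these signs. Then $\det M<0$. By interlacing, each principal submatrix has at most one nonpositive eigenvalue. It is an M-matrix, is critical, or has negative determinant according as its smallest eigenvalue is positive, zero or negative. Hence $M$ is a fold matrix.

Conversely, let $M$ be a fold matrix, and suppose that it has at least two nonpositive eigenvalues. Number the indices so that all leading principal submatrices are irreducible. By interlacing, one of them, say $Y$, has exactly two nonpositive eigenvalues. Then $\det Y\ge0$, and $Y$ is not an M-matrix. The eigenvalue $\tau(Y)$ is simple, and therefore negative. Every null vector of $Y$ is orthogonal to the positive eigenvector for $\tau(Y)$, so $Y$ is not critical. This contradicts Definition 4.1. Hence $M$ has at most one nonpositive eigenvalue, and $\det M<0$ gives the claim. ■

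**Theorem 4.2** *Let $M$ be a Z-matrix. Then $\nu(M)=2^k$, where $k$ is the number of blocks with the following two properties: the block is a fold matrix, and every other block reachable from it in the digraph of $M$ is an M-matrix.*

**Proof:** We use induction on the number of blocks, starting from Theorem 4.1. Write $M$ as in (3.6). The block $M_2$ is not reachable from any other block. Deleting it therefore does not affect which of the other blocks are counted.

The sheet $S_0$ contains $O_\emptyset$, so it is the product of the least-element sheets of $M_1$ and $M_2$. In the proof of Theorem 3.3 we thus have $U_i=\Omega(M_i)$. It follows that $\nu(M)=2\nu(M_1)$ if $M_2$ is a fold matrix whose second solution function $y_2'$ satisfies (3.7). Otherwise $\nu(M)=\nu(M_1)$.

Assume that $M_2$ is a fold matrix. Let $D$ be the set of indices of $M_1$ reachable from $M_2$. We must show that (3.7) holds if and only if $M_{D,D}$ is an M-matrix, which is equivalent to all its blocks being M-matrices.

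Since $E\le0$ and $y_2\le y_2'$, the vector $p=E(y_2(q_2)-y_2'(q_2))$ is nonnegative, and it is supported in $D$. The equality $U_1+p=U_1$ holds exactly when both $p$ and $-p$ belong to the convex cone $R_{LCP}(M_1)$. This is equivalent to

$$M_1v\ge p\quad\text{for some }v\ge0. \tag{4.3}$$

If $M_{D,D}$ is an M-matrix, take $v_D=M_{D,D}^{-1}p_D$ and $v=0$ elsewhere. No arc leaves $D$, so $M_1v=p$.

Suppose that $M_{D,D}$ is not an M-matrix. Let $z>0$ be an eigenvector of $M_2$ for $\tau(M_2)<0$, and take $q_2=-M_2z>0$. Then $y_2(q_2)=0$ and $y_2'(q_2)=z$. Hence $p=-Ez$ is positive at every index of $M_1$ that receives an arc from $M_2$.

Let $\lambda\ge0$ be a left eigenvector of $M_{D,D}$ for $\tau(M_{D,D})\le0$. Apply (4.1), for $M_{D,D}$, backwards along a path from $M_2$ to the support of $\lambda$. It shows that $\lambda$ is positive at an index receiving an arc from $M_2$, so $\lambda^Tp_D>0$. But (4.3) would give $M_{D,D}v_D\ge p_D$, and hence

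$$0\ge\tau(M_{D,D})\lambda^Tv_D\ge\lambda^Tp_D>0.$$

Thus (3.7) fails. ■

The eigenvalue test of Corollary 4.1 has no equally cheap counterpart for nonsymmetric matrices, unless P $=$ NP.

**Proposition 4.1** *Deciding whether $\nu(M)=1$ for a rational Z-matrix $M$ is NP-complete, even if all entries of $M$ are negative.*

**Proof:** The three alternatives in Definition 4.1 can be tested for a given principal submatrix in polynomial time, by linear algebra and linear programming. A block that is not a fold matrix therefore has a short certificate. By Theorem 4.2, the problem is in NP.

Deciding whether an integer matrix $H\in R^{n\times n}$ fails to be a P-matrix is NP-complete [5]. Let $\rho=n!\max(1,\max_{i,j}|H_{ij}|)^n$, which bounds the absolute values of all minors of $H$. Put

$$\delta=\frac1{2n^2\rho},\qquad u=(\delta,\delta^2,\dots,\delta^n)^T,\qquad\epsilon=\frac{\delta^{2n}}{4\rho},\qquad M=\begin{pmatrix}-1&-u^T\\-u&\epsilon H-uu^T\end{pmatrix}.$$

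This matrix has polynomial encoding length and negative entries. No nonempty principal submatrix is critical or an M-matrix. Hence $M$ is a fold matrix exactly when all its nonempty principal minors are negative.

Give the first row and column the index 0. The minor on $\{0\}\cup J$ is $-\epsilon^{|J|}\det H_{J,J}$. These minors are all negative exactly when $H$ is a P-matrix. The minor on a nonempty $J\subseteq[n]$ is

$$\epsilon^{|J|-1}\bigl(\epsilon\det H_{J,J}-u_J^T\operatorname{adj}(H_{J,J})u_J\bigr).$$

If $H$ is a P-matrix, the diagonal entries of the adjugate are positive integers. With $j=\min J$, we get

$$u_J^T\operatorname{adj}(H_{J,J})u_J\ge\delta^{2j}(1-n^2\rho\delta)\ge\delta^{2n}/2>\epsilon\rho,$$

so these minors are negative as well. Thus $\nu(M)=1$ if and only if $H$ is not a P-matrix. ■

**Remark 4.1** Consider a solution of (1.1) with continuous $y(t)$. By Lemma 2.1(ii), if it starts on a sheet over $\Omega$, it remains on that sheet as long as $Nx(t)+g(t)\in\Omega$. By Lemma 2.1(iii), the sheet and $x_0$ then determine it. In particular, if $M$ is a fold matrix and $Nx_0+g(0)\in\Omega$, then for small $T>0$ the system has exactly two solutions $(x,y)$ with continuous $y$.

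**Example 4.1** The system in [3, Example 4.1] has $q=(-x_1,x_2,x_2,x_1)^T$ and

$$M=\begin{pmatrix}1&0&0&0\\0&0&-1&0\\0&-1&0&0\\0&0&0&1\end{pmatrix}.$$

The block on $\{2,3\}$ is a fold matrix, so $\nu(M)=2$ by Theorem 4.2. The two functions are

$$(q_1^-,0,0,q_4^-)^T\qquad\text{and}\qquad(q_1^-,q_3,q_2,q_4^-)^T.$$

In the notation of [3], the second leaves the equation for $x_1$ unchanged and gives $\dot x_2=(2\alpha_4-\alpha_2)x_2$. It also yields a continuously differentiable trajectory whenever $x_2(0)\ge0$. So the least element is not the only possible choice in this example.

**Example 4.2** Let $n\ge2$ and $M=\operatorname{tridiag}(-1,2-\omega,-1)$, as in a discretized obstacle problem with a reaction term. By Corollary 4.1, a second continuous solution function exists if and only if

$$2-2\cos\frac{\pi}{n+1}<\omega<2-2\cos\frac{2\pi}{n+1}.$$

The existence of two solutions when exactly one eigenvalue is crossed is a finite-dimensional analogue of the Ambrosetti–Prodi theorem [1]. Corollary 4.1 shows in addition that for every other $\omega$, the least element is the only continuous choice.

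**Example 4.3** Let $n\ge2$ and $M=-(1-\epsilon)I-\epsilon ee^T$ with $0\le\epsilon<1$. At $q=e$, every $J$ is the support of a strictly complementary solution, given by $y_j=1/(1-\epsilon+\epsilon|J|)$ for $j\in J$. Since $M$ is negative definite, there are $2^n$ continuous solution functions near $e$. For $\epsilon=0$, all of them extend to $\Omega$. For $\epsilon>0$, Corollary 4.1 shows that only the least element extends.

## Final Remark

Requiring continuity on the whole interior of the LCP range leaves at most two solution functions for an irreducible matrix, and zero or a power of two for any matrix. For Z-matrices, Theorem 4.2 gives the exact number, and hence the precise condition under which the least-element function of [3] is the only one. These statements are global, as Example 4.3 shows. They do not exclude other branches near a given trajectory, and for a general matrix they do not decide whether a continuous solution function exists.
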